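\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\def\EE{\mathbf{E}\,}
\numberwithin{equation}{section}
\newcommand{\rank}{\mathop{\rm rank}}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}
\newcommand{\Det}{\mathop{\rm Det}}
\newcommand{\im}{\mathop{\rm im}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{The gap between $\deg\det$ and $\deg\Det$ for linear symbolic matrices with low-rank summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the commutative and non-commutative degrees of subdeterminants can differ for a linear symbolic matrix $A=A_0+A_1x_1+\cdots+A_mx_m$ over $\KK(t)$ in which $A_1,\ldots,A_m$ have rank at most $r$. For $r=1$ they coincide, by a theorem of Hirai (2019). We show that the supremum of the ratio between the maximum degree of Dieudonn\'e subdeterminants and that of ordinary subdeterminants is $3/2$ for $r=2$, is less than $2$ for every $r$, and equals
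\[
2-\frac{2+o(1)}{\log_2 r}\qquad (r\to\infty).
\]
The same statements hold for the ratio of nc-rank to rank. The bounds do not depend on the field, the size of $A$, the number of variables, or the constant term $A_0$. Thus a ratio of $2-\eta$ requires a single summand of rank $4^{(1-o(1))/\eta}$ as $\eta\to0$, however large the matrix is. Previously known bounds were $2$ in general and $3/2$ for skew-symmetric rank-2 summands with monomial weights. The main step is a local-to-global argument: a matrix with a large gap yields long complexes of linear matrices, and the images of one summand in a long complex form a small complex that retains almost all of the gap.
\end{abstract}

\section{Introduction}
Let $\KK$ be a field. We consider {\em linear symbolic matrices}, or {\em linear matrices},
\begin{equation}\label{eqn:A}
A=A_0+A_1x_1+\cdots+A_mx_m,
\end{equation}
whose {\em summands} $A_i$ are matrices over $\KK$. Edmonds~\cite{Edmonds} posed the problem of computing $\rank A$ over $\KK(x_1,\ldots,x_m)$. If the variables do not commute and the rank is taken over the free skew field, we obtain the {\em nc-rank}, which is computable in deterministic polynomial time~\cite{GGOW,IQS18}. Fortin and Reutenauer~\cite{FR} showed that
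\[
\rank A\le\ncrank A\le 2\rank A.
\]
Derksen and Makam~\cite{DM} showed that the second inequality is strict for $A\neq 0$, and that the constant $2$ cannot be lowered.

Hirai~\cite{H19} introduced a weighted version, in which the summands are matrices over $\KK(t)$ and the nc-rank is replaced by the degree in $t$ of the Dieudonn\'e determinant $\Det A$. He obtained a duality theorem and an algorithm for $\deg\Det A$ by optimization on a Euclidean building; see \cite{HI,HIOS} for further algorithms. The applications in \cite{H19} to weighted matroid intersection and to mixed polynomial matrices rest on the following property \cite[Theorem 5.2]{H19}, which extends results of \cite{Lovasz,IKS} on the rank:
\begin{quote}
If $A_1,\ldots,A_m$ have rank one, then $\deg\det A=\deg\Det A$.
\end{quote}
The equality fails for the generic $3\times3$ skew-symmetric matrix, whose summands have rank two \cite[Example 5.5]{H19}.

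We ask how much of this property survives for summands of higher rank. Call $A$ {\em $r$-bounded} if $\rank A_i\le r$ for $i=1,\ldots,m$. As in the rank-one theorem, nothing is assumed about $A_0$. The degrees of the full determinants have no bounded ratio even for $r=2$ (Example~\ref{ex:full}). We therefore compare, following \cite{HIOS,H26},
\[
\delta_{\max}(A):=\max_{|I|=|J|}\deg\det A[I,J],\qquad
\varDelta_{\max}(A):=\max_{|I|=|J|}\deg\Det A[I,J],
\]
where the empty submatrix has determinant $1$. Recently, Hirai~\cite{H26} proved $\varDelta_{\max}\le2\delta_{\max}$. He also improved the factor to $3/2$ for matrices $\sum_iA_it^{c_i}x_i$ with skew-symmetric rank-2 matrices $A_i$ over $\KK$, by using the structure of fractional matroid matchings. Iwamasa~\cite{Iwamasa} studied a different quantity for low-rank summands, the size of a blow-up attaining the nc-rank. To our knowledge, no factor smaller than $2$ was known for all $r$-bounded matrices, for any $r\ge2$.

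Define
\[
\gamma_r:=\sup\frac{\ncrank A}{\rank A},
\]
where the supremum is over all fields $\KK$ and all nonzero $r$-bounded linear matrices over $\KK$, of any size and in any number of variables. Logarithms are to base $2$. Our results are the following two theorems.

\begin{Thm}\label{thm:main}
\begin{itemize}
\item[{\rm (1)}] $\gamma_2=3/2$.
\item[{\rm (2)}] For every $r\ge2$, it holds $\displaystyle 2-\frac{2}{\log r}<\gamma_r\le 2-\frac1{8\log r+25}$.
\item[{\rm (3)}] $\displaystyle\gamma_r=2-\frac{2+o(1)}{\log r}$ as $r\to\infty$.
\end{itemize}
The lower bounds are realized over every field.
\end{Thm}

\begin{Thm}\label{thm:deg}
Every $r$-bounded linear matrix $A$ over $\KK(t)$ satisfies
\[
\delta_{\max}(A)\le\varDelta_{\max}(A)\le\gamma_r\,\delta_{\max}(A).
\]
No constant smaller than $\gamma_r$ has this property for all $\KK$ and $A$.
\end{Thm}

Let us mention some consequences and features.
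\begin{itemize}
\item If $\ncrank A\ge(2-\eta)\rank A>0$, then every spanning set of the span of $A_1,\ldots,A_m$ contains a matrix of rank at least $4^{(1-o(1))/\eta}$, as $\eta\to0$. The exterior power examples of \cite{DM} show that the base $4$ is optimal.

\item For $r$-bounded matrices, the integrality gap $1/2$ between the two polytopes of \cite{H26} improves to $1/\gamma_r$. In particular, the gap $2/3$ holds for all rank-2 summands, without skew-symmetry (Corollary~\ref{cor:poly}).

\item The hypothesis is local: for fixed $r$, the size and the rank of $A$ are unbounded. By the examples of \cite{DM}, any bound on the ratio in terms of the size or the rank of $A$ tends to $2$, so such a bound cannot even give $\gamma_2<2$.
\end{itemize}
We do not determine the exact value of $\gamma_r$ for any $r\ge3$.

The proof of Theorem~\ref{thm:main}~(3) goes as follows. A matrix with ratio close to $2$ yields a complex of two linear matrices, both of which nearly satisfy Hall's condition in both directions. The total shortfall is the {\em defect} of the complex. We show that the least possible defect is asymptotically a concave function of the length, so that there are long complexes with almost the same defect per step. In a long complex, the images of one summand form a complex that is shorter by only one step and whose spaces have dimension at most $r$. An entropy argument bounds the defect of such small complexes from below.

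Some ingredients are borrowed. The block decomposition at a generic point is due to Flanders~\cite{Flanders}, and induction on its two off-diagonal blocks is the idea behind the strict inequality in \cite[Proposition 1.11]{DM}. The filtration in Lemma~\ref{lem:HN} is the Harder--Narasimhan filtration, or principal partition. Passing to the images of one summand imitates passing to the link of a vertex in a simplicial complex.

Section~\ref{sec:family} introduces families and complexes, and Section~\ref{sec:small} treats complexes of small dimension. Theorems~\ref{thm:main} and \ref{thm:deg} are proved in Sections~\ref{sec:rank-r} and \ref{sec:deg}, respectively.

\section{Linear family and complex}\label{sec:family}
The rank is invariant under field extension, and so is the nc-rank, by its description through the ranks of generic blow-ups~\cite{IQS17}. Hence, in Sections~\ref{sec:family}--\ref{sec:rank-r}, we assume that $\KK$ is algebraically closed. All vector spaces are finite-dimensional.

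\subsection{Nc-rank and dense subfamily}
A {\em family} $F:V\to W$ is a tuple $(F_0,F_1,\ldots,F_m)$ of linear maps from $V$ to the {\em target} $W$. We write $F(y):=\sum_iy_iF_i$ for $y\in\KK^{m+1}$, and $FU:=\sum_iF_iU$ for a subspace $U\subseteq V$. Let $\rank F:=\max_y\rank F(y)$; the maximum is attained on a nonempty Zariski open set. We identify the matrix (\ref{eqn:A}) with the family of its summands, which has the same rank. The transpose of $F$ is denoted by $F^\top:W^*\to V^*$.

A {\em subfamily} is a pair $(U,Y)$ of subspaces of $V$ and $W$ with $FU\subseteq Y$, regarded as a family $U\to Y$. It determines the {\em quotient} $V/U\to W/Y$. By block-triangularity, the ranks of a subfamily and its quotient add up to at most $\rank F$. For real $u\ge0$, define
\[
\sigma_F(u):=\min\{\dim V/U+u\dim Y\mid (U,Y):\mbox{subfamily of }F\}.
\]
Taking annihilators, we get $\sigma_F(u)=u\,\sigma_{F^\top}(1/u)$ for $u>0$.

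\begin{Thm}[\cite{FR}]\label{thm:FR}
$\ncrank F=\sigma_F(1)$.
\end{Thm}

Let $u>0$. We say that $F$ is {\em $u$-dense} if every quotient $V'\to W'$ satisfies $\dim V'\ge u\dim W'$. We say that $F$ is {\em $u$-expanding} if every subfamily $(U,Y)$ satisfies $\dim Y\ge u\dim U$. Transposition interchanges these two notions. If $F$ is $u$-dense, then $FV=W$ and $\sigma_F(u)=u\dim W$. If in addition $F$ is $v$-expanding and $W\ne0$, then $uv\le1$.

Subfamilies of a $u$-expanding family are $u$-expanding, and quotients of a $u$-dense family are $u$-dense. The sum of two $u$-dense subfamilies is $u$-dense. Indeed, any quotient of the sum contains the image of the first subfamily, and modulo this image it is a quotient of the second; add the two dimension inequalities.

\begin{Lem}\label{lem:HN}
For $s>0$, let $(U_s,Y_s)$ be the largest $s$-dense subfamily of $F$. Then $Y_s$ is nonincreasing and left-continuous in $s$, and
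\[
\sigma_F(u)=\int_0^u\dim Y_s\,ds.
\]
\end{Lem}
\begin{proof}
The pair $(U_s,Y_s)$ is clearly nonincreasing, and so takes finitely many values. A subfamily that is $s$-dense for all $s<s_0$ is $s_0$-dense, which gives left-continuity.

Let $(U,Y)$ attain $\sigma_F(s)$. Comparison with its own subfamilies shows that it is $s$-dense, and hence is contained in $(U_s,Y_s)$. Since $\dim U_s/U\ge s\dim Y_s/Y$, the pair $(U_s,Y_s)$ also attains $\sigma_F(s)$. Now $\sigma_F$ is the minimum of finitely many affine functions, $\sigma_F(0)=0$, and its slope is $\dim Y_s$ wherever it is differentiable.
\end{proof}

The next lemma is a form of Flanders' lemma~\cite{Flanders}.
\begin{Lem}\label{lem:Flanders}
Suppose that $\rank F(y)=\rank F=\rho$, and let $M:=\im F(y)$. Then $(\ker F(y),M)$ is a subfamily. Let $B:\ker F(y)\to M$ be this subfamily, and let $C:M\to W/M$ be its quotient, where $V/\ker F(y)$ is identified with $M$ by $F(y)$. Then $C(z)B(z)=0$ for all $z$, and
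\begin{equation}\label{eqn:cover}
\sigma_F(u)\le\rho+\sigma_B(u),\qquad \sigma_F(u)\le u\rho+u\,\sigma_{C^\top}(1/u)\qquad(u>0).
\end{equation}
\end{Lem}
\begin{proof}
In suitable bases,
\[
F(y)=\begin{pmatrix}I_\rho&0\\0&0\end{pmatrix},\qquad
F(z)=\begin{pmatrix}D(z)&B(z)\\C(z)&E(z)\end{pmatrix}.
\]
Since $F(y+\tau z)$ has rank at most $\rho$ for all $\tau$, the Schur complement $\tau E(z)-\tau^2C(z)(I+\tau D(z))^{-1}B(z)$ vanishes as a power series in $\tau$. Hence $E(z)=0$ and $C(z)B(z)=0$. The first inequality in (\ref{eqn:cover}) holds because a subfamily of $B$ is a subfamily of $F$. The second is the first one for $F^\top$ and $1/u$.
\end{proof}

\subsection{Complex}
A {\em $k$-complex} $M$ is a sequence $M_0\to M_1\to\cdots\to M_k$ of $k$ families, all denoted by $\partial$, such that $\partial(z)\partial(z)=0$ for every $z$. Equivalently,
\[
\partial_i\partial_i=0,\qquad\partial_i\partial_j=-\partial_j\partial_i\qquad(0\le i,j\le m).
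\]
It is {\em $r$-bounded} if each of its families is $r$-bounded. This property passes to subcomplexes, quotients and the transpose. For $u,v>0$, we say that $M$ has {\em type $(u,v)$} if all $M_j$ are nonzero and all its families are $u$-dense and $v$-expanding. The defect mentioned in the introduction is $2-u-v$.

We will use the following observation repeatedly.
\begin{description}
\item[{\rm (Lk)}] For any $y$ and $1\le j\le k-1$, the pair $(\partial(y)M_{j-1},\partial(y)M_j)$ is a subfamily of $M_j\to M_{j+1}$, and it is isomorphic to a quotient of $M_{j-1}\to M_j$.
\end{description}
The quotient map is $(\partial(y),-\partial(y))$, which commutes with each $\partial_i$.

For a $k$-complex with $k\ge2$, let $Y_s\subseteq M_1$ denote the subspace given by Lemma~\ref{lem:HN} for the first family. Let $Z_s\subseteq M_{k-1}^*$ denote the one for the transpose of the last family, and let $Z_s^\bot\subseteq M_{k-1}$ be its annihilator.

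\begin{Lem}\label{lem:prune}
Let $k\ge2$. If $\partial^{k-2}Y_u\not\subseteq Z_v^\bot$, then $M$ has a subquotient $N$ of type $(u,v)$. For $k=2$, we can take $N_1=Y_u/(Y_u\cap Z_v^\bot)$.
\end{Lem}
\begin{proof}
Define a subcomplex $S$ by $S_j:=\partial^jU_u$, so that $S_1=Y_u$. Its first family is $u$-dense. The family $S_j\to S_{j+1}$ is the sum of the subfamilies $(\partial_iS_{j-1},\partial_iS_j)$ over $i$. By (Lk) and induction on $j$, all families of $S$ are $u$-dense.

Apply the same construction to the transposed complex with $v$, and let $T\subseteq M$ be the annihilator of the result. Then $T_{k-1}=Z_v^\bot$, and all families of $M/T$ are $v$-expanding. The complex $N:=S/(S\cap T)$ is a quotient of $S$ and a subcomplex of $M/T$, so its families have both properties. By assumption $N_{k-1}\ne0$. Density and expansion then show that all $N_j$ are nonzero.
\end{proof}

This reduces the estimation of $\gamma_r$ to a question on $2$-complexes.
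\begin{Prop}\label{prop:reduction}
Let $0<\eta<1$. Suppose that, over every algebraically closed field, there is no $r$-bounded $2$-complex of type $(u,v)$ with $u,v\le1$ and $u+v=2-\eta$. Then $\gamma_r\le2-\eta/2$.
\end{Prop}
\begin{proof}
Let $F$ be an $r$-bounded family of rank $\rho$. The families $B,C$ in Lemma~\ref{lem:Flanders} form an $r$-bounded $2$-complex whose middle space has dimension $\rho$. For $s\in[1-\eta,1]$, Lemma~\ref{lem:prune} gives $Y_s\subseteq Z_{2-\eta-s}^\bot$, and hence $\dim Y_s+\dim Z_{2-\eta-s}\le\rho$. By (\ref{eqn:cover}) and Lemma~\ref{lem:HN},
\[
2\sigma_F(1)\le2\rho+\int_0^1(\dim Y_s+\dim Z_s)\,ds\le2\rho+2(1-\eta)\rho+\eta\rho=(4-\eta)\rho. \qedhere
\]
\end{proof}

\section{Complexes of small dimension}\label{sec:small}
In this section, we bound the defect of a $2$-complex in terms of its dimension. The ranks of the summands play no role here.

We first recall two standard entropy estimates. Let $h(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$. The function $1-h(\theta)$ is a power series in $(1-2\theta)^2$ with no constant term and with nonnegative coefficients of sum $1$. Hence
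\begin{equation}\label{eqn:h}
h(\theta)\ge4\theta(1-\theta).
\end{equation}

\begin{Lem}\label{lem:entropy}
Let $\omega$ be a $[0,1]$-valued random variable on a finite probability space of entropy $H$, and let $\bar\omega:=\EE\omega$. Then $\EE[\omega(1-\omega)]\ge\bar\omega(1-\bar\omega)-H/4$.
\end{Lem}
\begin{proof}
Let $w_j$ be the probabilities of the points. For an independent copy $\omega'$, the variance of $\omega$ is $\EE[(\omega-\omega')^2]/2\le(1-\sum_jw_j^2)/2$. So it suffices to show $H\ge2(1-\sum_jw_j^2)$. Both sides vanish for a single point. Splitting a mass $w$ into $\theta w$ and $(1-\theta)w$ increases the left side by $wh(\theta)$ and the right side by $4w^2\theta(1-\theta)$. Now use (\ref{eqn:h}).
\end{proof}

Fix a real number $b\ge4$, and let
\begin{equation}\label{eqn:L}
L(n):=\Bigl(\frac14+\frac4b\Bigr)\log n+b,\qquad c:=\frac14+\frac1b\le\frac12.
\end{equation}

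\begin{Prop}\label{prop:small}
For every positive integer $n$, the following hold.
\begin{itemize}
\item[{\rm (1)}] Let $F$ be a $u$-dense family with target of dimension $n$ and with $\rank F\le\theta n$, where $1/n\le\theta<1$. Then
\[
u\le\frac{\theta}{1-\theta}\left(1-\frac{\theta}{L(n)-c\log(1/\theta)}\right).
\]
\item[{\rm (2)}] If a $2$-complex of type $(u,v)$ has $\dim M_1=n$, then $uv\le1-1/L(n)$.
\end{itemize}
\end{Prop}
\begin{proof}
We use induction on $n$, assuming (2) for all dimensions less than $n$.

(1). The denominator $L(n)-c\log(1/\theta)$ is at least $b$ and increases with $\theta$. For $\varLambda\ge1$, the function $\theta(1-\theta/\varLambda)/(1-\theta)$ increases in both $\theta$ and $\varLambda$. Since $F\neq0$ by density, we may therefore assume $\rho:=\rank F=\theta n$. Let
\[
\varLambda:=L(\rho),\qquad\kappa:=1-u(1-\theta)/\theta\ (<1).
\]
We have to show that $\kappa>0$ and $\theta/\kappa\le L(n)-c\log(1/\theta)$.

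Consider the $2$-complex $B,C$ of Lemma~\ref{lem:Flanders}. The subspaces $Y_s$ and $Z_s^\bot$ of its middle space form two chains. Choose a basis in which all of them are coordinate subspaces. For a basis vector $e$, let $\xi_e$ be the least $\xi\in[0,1)$ with $e\in Y_{u(1-\xi)}$, and let $\zeta_e$ be the least $\zeta\in[0,1)$ with $e\notin Z_{(1-\zeta)/u}^\bot$. In either case the value is $1$ if there is no such number; otherwise the least one exists by left-continuity. Regard $(\xi,\zeta)$ as a random pair by choosing $e$ uniformly. Lemma~\ref{lem:HN} gives
\[
\sigma_B(u)=u\rho(1-\EE\xi),\qquad\sigma_{C^\top}(1/u)=\rho(1-\EE\zeta)/u.
\]
Substituting these and $\sigma_F(u)=un=u\rho/\theta$ into (\ref{eqn:cover}), we obtain
\begin{equation}\label{eqn:means}
\EE\xi\le\frac\kappa u=\frac{\kappa(1-\theta)}{\theta(1-\kappa)},\qquad\EE\zeta\le\kappa.
\end{equation}

Replace each pair $(\xi_e,\zeta_e)$ by a pair below it that is minimal, in the componentwise order, among the occurring pairs. This preserves (\ref{eqn:means}). Let $(\xi,\zeta)$ be a minimal pair and let $w$ be its probability after the replacement. We claim that
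\begin{equation}\label{eqn:cell}
\xi+\zeta-\xi\zeta\ge1/L(w\rho).
\end{equation}
This is clear if $\xi=1$ or $\zeta=1$. Otherwise, Lemma~\ref{lem:prune} gives a $2$-complex of type $(u(1-\xi),(1-\zeta)/u)$. Its middle dimension is the number of basis vectors whose original pair is at most $(\xi,\zeta)$. By minimality those pairs equal $(\xi,\zeta)$, so this number is at most $w\rho<n$. The induction hypothesis gives (\ref{eqn:cell}).

In particular $\xi+\zeta\ge1/L(w\rho)\ge1/\varLambda$, and so $\kappa>0$ by (\ref{eqn:means}). Let $\omega:=\xi/(\xi+\zeta)$. Multiplying (\ref{eqn:cell}) by $L(w\rho)/(\xi+\zeta)$, we have
\[
\frac1{\xi+\zeta}\le L(w\rho)-\omega(1-\omega)(\xi+\zeta)L(w\rho)\le\varLambda-\frac14\log\frac1w-\omega(1-\omega).
\]
The mean of $\log(1/w)$ is the entropy of the random pair. Thus Jensen's inequality and Lemma~\ref{lem:entropy} give $1/\EE[\xi+\zeta]\le\varLambda-\bar\omega(1-\bar\omega)$. On the other hand, (\ref{eqn:means}) gives
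\[
\frac1{\EE[\xi+\zeta]}\ge\frac{\theta(1-\kappa)}{\kappa(1-\theta\kappa)}=\frac\theta\kappa-\frac{\theta(1-\theta)}{1-\theta\kappa}.
\]
Consequently,
\begin{equation}\label{eqn:kappa}
\frac\theta\kappa\le\varLambda-\bar\omega(1-\bar\omega)+\frac{\theta(1-\theta)}{1-\theta\kappa}.
\end{equation}

We deduce that $\theta/\kappa\le\varLambda+3\theta(1-\theta)/\varLambda$. For this we may assume $\kappa\le\theta/\varLambda$. From $\xi+\zeta\ge1/\varLambda$ and (\ref{eqn:means}),
\[
1-\bar\omega\le\varLambda\,\EE\zeta\le\theta,\qquad\bar\omega\le\varLambda\,\EE\xi\le\frac{1-\theta}{1-\kappa}.
\]
Hence $\bar\omega\ge1-\theta$ and $1-\bar\omega\ge\theta-\kappa\ge\theta(1-1/\varLambda)$. Also $1/(1-\theta\kappa)\le1+2/\varLambda$. Substituting these into (\ref{eqn:kappa}) gives the asserted bound. Finally, by $1-\theta\le\log(1/\theta)$,
\[
\frac\theta\kappa\le L(\theta n)+\frac3b\log\frac1\theta=L(n)-c\log\frac1\theta.
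\]

(2). The two families are nonzero, and their ranks add up to at most $n$. Let $\theta n$ be the rank of the first. Apply (1) to the first family with $\theta$, and to the transpose of the second with $1-\theta$. Writing $L:=L(n)$, $p:=c\log(1/\theta)$ and $q:=c\log(1/(1-\theta))$, we get
\[
uv\le\Bigl(1-\frac\theta{L-p}\Bigr)\Bigl(1-\frac{1-\theta}{L-q}\Bigr).
\]
After clearing denominators, the right side is at most $1-1/L$ if and only if
\[
L\,\bigl(\theta p+(1-\theta)q-\theta(1-\theta)\bigr)\ge pq.
\]
Here $\theta p+(1-\theta)q=c\,h(\theta)$, so by (\ref{eqn:h}) the left side is at least $Lh(\theta)/b\ge h(\theta)$. For the right side, assume $\theta\le1/2$ by symmetry. Then $\log(1/(1-\theta))\le2\theta$, and $pq\le2c^2\theta\log(1/\theta)\le h(\theta)$.
\end{proof}

\section{Linear symbolic matrix with rank-$r$ summands}\label{sec:rank-r}
In this section, we prove Theorem~\ref{thm:main}. The lower bounds come from the following example of Derksen and Makam~\cite{DM}. We include a verification valid over any field.

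\begin{Ex}\label{ex:Koszul}
Let $F_0:=0$, and let $F_i:\bigwedge^p\KK^{2p+1}\to\bigwedge^{p+1}\KK^{2p+1}$ be exterior multiplication by the unit vector $e_i$, for $1\le i\le2p+1$. Multiplication by any nonzero vector has rank $\binom{2p}p$. Hence $\rank F=\rank F_i=\binom{2p}p$.

Order the subsets $S$ indexing the standard bases by $\sum_{i\in S}2^i$. If $a$ has leading set $S$ and $i\notin S$, then $e_i\wedge a$ has leading set $S\cup\{i\}$. The dimension of a subspace is the number of its leading sets, and the inclusion graph between $p$-subsets and $(p+1)$-subsets is regular. Therefore $\dim FU\ge\dim U$ for all $U$. By Theorem~\ref{thm:FR},
\[
\frac{\ncrank F}{\rank F}=\binom{2p+1}p\Big/\binom{2p}p=2-\frac1{p+1}.
\]
Taking $p=1$ gives $\gamma_2\ge3/2$. Taking $p=\lfloor(\log r)/2\rfloor$ gives $\gamma_r>2-2/\log r$ for $r\ge2$, since $\binom{2p}p\le4^p\le r$.
\end{Ex}

\subsection{Rank two}
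Here we use a diagonal argument in the style of Bollob\'as' set-pair method~\cite{Bollobas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}~(1)]
Let $F:V\to W$ be a $2$-bounded family of rank $\rho$. We show $\sigma_F(1)\le3\rho/2$ by induction on $\dim V+\dim W$. Let $\varOmega$ be the open set of all $y$ with $y_0\ne0$ and $\rank F(y)=\rho$. For $y\in\varOmega$, let $K_y:=\ker F(y)$ and $I_y:=\im F(y)$. By Lemma~\ref{lem:Flanders}, $FK_y\subseteq I_y$. We claim that
\begin{equation}\label{eqn:triple}
F(K_x\cap K_y)\subseteq I_z
\end{equation}
for all $(x,y,z)$ in a nonempty open subset of $\varOmega^3$.

Fix $i\ge1$. The set of triples with $F_i(K_x\cap K_y)\not\subseteq I_z$ is constructible. Suppose that it is Zariski dense. Then it contains a nonempty open set, and hence a triple $(y^1,y^2,y^3)$ together with all its permutations. For $j=1,2,3$, we obtain a vector $a_j\in\bigcap_{l\ne j}K_{y^l}$ and a functional $\lambda_j$ vanishing on $I_{y^j}$ such that $\lambda_j(F_ia_j)\ne0$. For $l\ne j$ we have $F_ia_j\in I_{y^l}$, so $\lambda_l(F_ia_j)=0$. Thus $\rank F_i\ge3$, a contradiction. Hence the inclusion holds for $F_1,\ldots,F_m$ on a nonempty open set. It then holds for $F_0$, since $F_0=-\sum_{i\ge1}(x_i/x_0)F_i$ on $K_x$. This proves (\ref{eqn:triple}).

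Fix a generic pair $(x,y)$, so that (\ref{eqn:triple}) and its analogue for $F^\top$ hold for generic $z$. Suppose that $U:=K_x\cap K_y\ne0$, and let $Y:=FU$. The quotient $F':V/U\to W/Y$ has rank $\rho-\dim Y$ by (\ref{eqn:triple}). Taking preimages of subfamilies of $F'$ and using induction, we obtain
\[
\sigma_F(1)\le\dim Y+\sigma_{F'}(1)\le\dim Y+\tfrac32(\rho-\dim Y)\le\tfrac32\rho.
\]
So we may assume $K_x\cap K_y=0$ and, by transposition, $I_x+I_y=W$. Let $B,C$ be the families of Lemma~\ref{lem:Flanders} at the point $x$. Then $B(y)$ is injective, $C(y)$ is surjective, and $C(y)B(y)=0$. Hence $(\dim V-\rho)+(\dim W-\rho)\le\rho$, and $\sigma_F(1)\le\min(\dim V,\dim W)\le3\rho/2$.
\end{proof}

\subsection{An explicit bound}
In a $k$-complex of type $(u,v)$ with $k\ge2$, density gives $M_2=\sum_{i,j}\partial_i\partial_jM_0$. By $\partial_0\partial_0=0$ and anticommutativity, it follows that
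\begin{equation}\label{eqn:drop0}
M_2=\sum_{i\ge1}\partial_iM_1,\qquad\mbox{and}\qquad\partial_iM_0\ne0\ \mbox{ for some }i\ge1.
\end{equation}
This is why no assumption on $A_0$ is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}~(2)]
Take $b=4$ in (\ref{eqn:L}), and let $L:=L(r)$ and $\mu:=1-1/(2L)$. Let $u\le1$, and consider a $u$-dense family with target of dimension $n'\in[1,r]$ and with rank $\theta n'$. We have
\begin{equation}\label{eqn:piece}
\theta\ge\frac u{1+\mu u}.
\end{equation}
This is clear if $\theta=1$. Otherwise Proposition~\ref{prop:small}~(1) gives $u\le\theta(1+u-\theta/L)$. This implies $\theta\ge u/2$, and then (\ref{eqn:piece}).

Now let $M$ be an $r$-bounded $2$-complex of type $(u,v)$ with $u,v\le1$ and $u+v=2-\eta$, and let $n:=\dim M_1$. By (Lk), the subfamilies $E_i:=(\partial_iM_0,\partial_iM_1)$ $(i\ge1)$ of the second family are $u$-dense, with targets of dimension at most $r$. The same is true of their quotients $(E_1+\cdots+E_i)/(E_1+\cdots+E_{i-1})$, whose target dimensions add up to $\dim M_2\ge vn$ by (\ref{eqn:drop0}). By (\ref{eqn:piece}), the second family has rank at least $uvn/(1+\mu u)$. By transposition, the first has rank at least $uvn/(1+\mu v)$.

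The two ranks add up to at most $n$. By the inequality of arithmetic and harmonic means, $4uv\le2+\mu(2-\eta)$. Since $uv\ge u+v-1=1-\eta$, we obtain $\eta\ge2/(6L+1)$. Proposition~\ref{prop:reduction} applies to every smaller positive $\eta$, and yields $\gamma_r\le2-1/(6L+1)$. Finally, $6L+1\le8\log r+25$.
\end{proof}

\subsection{Long complexes}
The preceding argument loses a constant factor in passing to the images of the summands. We remove this loss by first making the complex long.

Let $\epsilon:=1/\log r$. For $k\ge2$, call a real number $d$ {\em $k$-attainable} if there is a constant $c_1$ with the following property: for infinitely many $r$, there is an $r$-bounded $k$-complex, over some algebraically closed field, whose type $(u,v)$ satisfies
\begin{equation}\label{eqn:attain}
|u-1|,\ |v-1|\le c_1\epsilon,\qquad u+v\ge2-d\epsilon.
\end{equation}
Let $d_k$ be the infimum of the $k$-attainable numbers, with $\inf\emptyset=\infty$, and let $d_1:=0$. Our goal is $d_2\ge4$.

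In this subsection $r\to\infty$, while $k$, $b$, $c_1$ and the numbers $d,d^\pm$ below are fixed. The constants in $O(\cdot)$ may depend on these fixed quantities, but not on $r$, the field, or the complex.

\begin{Lem}\label{lem:link}
$d_k\ge4(k-2)$ for every $k\ge2$.
\end{Lem}
\begin{proof}
Let $M$ be an $r$-bounded $k$-complex of type $(u,v)$. By (\ref{eqn:drop0}), choose $i\ge1$ with $\partial_iM_0\ne0$, and let $N_j:=\partial_iM_{j-1}$ for $1\le j\le k$. By (Lk), every family of the complex $N_1\to\cdots\to N_k$ is $u$-dense and $v$-expanding. Hence $1\le\dim N_j\le r$ for all $j$.

Suppose that $N_j\to N_{j+1}$ is $s$-dense, where $1\le j\le k-2$. Among the quotients $X\to X'$ of $N_{j+1}\to N_{j+2}$ with $X'\ne0$, choose one minimizing $s':=\dim X/\dim X'$. Then $s'\ge u>0$, and $N_{j+1}\to N_{j+2}$ is $s'$-dense. Every subfamily $(U,Y)$ of $X\to X'$ satisfies $\dim X/U\ge s'\dim X'/Y$, that is, $\dim U\le s'\dim Y$. So in the $2$-complex $N_j\to X\to X'$, the first family is $s$-dense and the second is $(1/s')$-expanding. By Lemma~\ref{lem:prune} and Proposition~\ref{prop:small}~(2), we have $s/s'\le1-1/L(r)$.

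Applying this for $j=1,\ldots,k-2$, we see that $N_{k-1}\to N_k$ is $u(1-1/L(r))^{-(k-2)}$-dense. It is also $v$-expanding, and hence $uv\le(1-1/L(r))^{k-2}$. If (\ref{eqn:attain}) holds, then
\[
2-d\epsilon\le u+v=1+uv-(1-u)(1-v)\le2-\frac{k-2}{1/4+4/b}\,\epsilon+O(\epsilon^2).
\]
Let $r\to\infty$, and then $b\to\infty$.
\end{proof}

The next lemma converts the nonexistence of complexes of a given type into an inequality on dimensions.

\begin{Lem}\label{lem:ends}
Let $k\ge2$, $d<d_k$, and $|u-1|,|v-1|\le c_1\epsilon$. Let $N$ be an $r$-bounded $k$-complex whose first $k-1$ families are $v$-expanding and whose last $k-1$ families are $u$-dense. Let $n_j:=\dim N_j$, and suppose $n_1\ne0$. Then, for large $r$,
\[
\frac{n_0}{n_1}+\frac{n_k}{n_{k-1}}\le2-d\epsilon+O(\epsilon^2).
\]
\end{Lem}
\begin{proof}
By expansion, $n_{k-1}\neq0$. Let $s_+:=1+(2c_1+|d|)\epsilon$ and $s_-:=2-d\epsilon-s_+$. For large $r$ we have $0<s_-\le s_+$ and $s_+\ge1/u,1/v$. The first family is $v$-expanding, so its function $\sigma$ takes the value $n_0$ at $s_+$. The transpose of the last family is $u$-expanding, and the corresponding value is $n_k$. By Lemma~\ref{lem:HN},
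\[
n_0=\int_0^{s_+}\dim Y_s\,ds,\qquad n_k=\int_0^{s_+}\dim Z_s\,ds.
\]
For $s\in[s_-,s_+]$, let $s':=s_-+s_+-s$. Then $s,s'=1+O(\epsilon)$ and $s+s'=2-d\epsilon$. Since $d$ is not $k$-attainable, for large $r$ there is no $r$-bounded $k$-complex of any such type $(s,s')$. Thus $\partial^{k-2}Y_s\subseteq Z_{s'}^\bot$ by Lemma~\ref{lem:prune}, and
\[
v^{k-2}\dim Y_s+\dim Z_{s'}\le n_{k-1}.
\]
Together with $n_1\ge u^{k-2}n_{k-1}$, this gives
\[
\frac{\dim Y_s}{n_1}+\frac{\dim Z_{s'}}{n_{k-1}}\le1+O(\epsilon).
\]
Integrate this over $[s_-,s_+]$, and bound each fraction by $1$ on $[0,s_-]$. We obtain
\[
\frac{n_0}{n_1}+\frac{n_k}{n_{k-1}}\le2s_-+(s_+-s_-)(1+O(\epsilon))=2-d\epsilon+O(\epsilon^2).\qedhere
\]
\end{proof}

\begin{Prop}\label{prop:concave}
If $k\ge2$ and $d_k<\infty$, then $d_{k-1}+d_{k+1}\le2d_k$.
\end{Prop}
\begin{proof}
Let $d$ be $k$-attainable, and take real numbers $d^-<d_{k-1}$ and $d^+<d_{k+1}$. For arbitrarily large $r$, there is an $r$-bounded $k$-complex $M$ of type $(u,v)$ satisfying (\ref{eqn:attain}). Choose $y$ at which the first and last families attain their ranks, and define
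\[
N_0:=\ker\partial(y)|_{M_0},\qquad N_j:=\partial(y)M_{j-1}\quad(1\le j\le k),\qquad N_{k+1}:=M_k/N_k.
\]
We connect these spaces by the following families.
\begin{itemize}
\item $N_0\to N_1$ is the subfamily $B$ of Lemma~\ref{lem:Flanders} for the first family of $M$. It is $v$-expanding.
\item For $1\le j\le k-1$, $N_j\to N_{j+1}$ is the restriction of $\partial$. By (Lk), it is $u$-dense and $v$-expanding.
\item $N_k\to N_{k+1}$ is the quotient $C$ of Lemma~\ref{lem:Flanders} for the last family of $M$. It is $u$-dense, and $C(z)$ sends $\partial(y)a$ to $\partial(z)a+N_k$.
\end{itemize}
For $a\in M_{k-2}$, we have
\[
C(z)\partial(z)\partial(y)a=-C(z)\partial(y)\partial(z)a=-\partial(z)\partial(z)a+N_k=0.
\]
The other consecutive compositions vanish as in $M$. So $N$ is an $r$-bounded $(k+1)$-complex. Let $n_j:=\dim N_j$. Then $n_1\ne0$, since the first family of $M$ is nonzero, and $u\le n_j/n_{j+1}\le1/v$ for $1\le j\le k-1$.

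Lemma~\ref{lem:ends}, applied to $N$ and to its inner part $N_1\to\cdots\to N_k$, gives
\begin{equation}\label{eqn:two}
\begin{split}
\frac{n_0}{n_1}+\frac{n_{k+1}}{n_k}&\le2-d^+\epsilon+O(\epsilon^2),\\
\frac{n_1}{n_2}+\frac{n_k}{n_{k-1}}&\le2-d^-\epsilon+O(\epsilon^2).
\end{split}
\end{equation}
For $k=2$ the lemma does not apply to the inner part. In that case the second inequality holds directly, because its left side is $2+O(\epsilon^2)$ and $d^-<0$.

Next, $\dim M_0=n_0+n_1$ and $\dim M_1\ge n_1+n_2$. By density, $n_0+n_1\ge u(n_1+n_2)$, that is,
\[
\frac{n_0}{n_1}-u\ge-\frac{n_2}{n_1}\Bigl(\frac{n_1}{n_2}-u\Bigr)=u-\frac{n_1}{n_2}+O(\epsilon^2).
\]
Similarly, $\dim M_k=n_k+n_{k+1}$ and $\dim M_{k-1}\ge n_{k-1}+n_k$, so expansion gives
\[
\frac{n_{k+1}}{n_k}-v\ge v-\frac{n_k}{n_{k-1}}+O(\epsilon^2).
\]
Adding these two inequalities and using (\ref{eqn:two}), we obtain
\[
2(2-d\epsilon)\le2(u+v)\le4-(d^++d^-)\epsilon+O(\epsilon^2).
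\]
Letting $r\to\infty$ gives $d^++d^-\le2d$. The claim follows, since $d,d^-,d^+$ were arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(3)]
We first show $d_2\ge4$, where we may assume $d_2<\infty$. All $d_k$ are nonnegative by Lemma~\ref{lem:link}. By Proposition~\ref{prop:concave} and induction, they are finite and form a concave sequence with $d_1=0$. Therefore
\[
4(k-2)\le d_k\le(k-1)d_2\qquad(k\ge2).
\]
Letting $k\to\infty$, we get $d_2\ge4$.

Fix $0<d<4$. For all large $r$, there is no $r$-bounded $2$-complex of type $(u,v)$ with $u,v\le1$ and $u+v=2-d\epsilon$, since such a type satisfies (\ref{eqn:attain}) with $c_1=d$. By Proposition~\ref{prop:reduction}, $\gamma_r\le2-d/(2\log r)$ for all large $r$. Example~\ref{ex:Koszul} gives the matching lower bound.
\end{proof}

\section{The degree of determinants}\label{sec:deg}
In this section, $\KK$ is again an arbitrary field. We derive Theorem~\ref{thm:deg} from the optimality criterion of \cite{H19}.

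A matrix of rational functions in $t$ is {\em proper} if its entries have degree at most $0$, and is {\em biproper} if it also has a proper inverse. The value of a proper matrix $G$ at $t=\infty$ is denoted by $G^0$. For $\alpha\in\ZZ^n$, let $(t^\alpha)$ be the diagonal matrix with entries $t^{\alpha_j}$, and write $\alpha(I):=\sum_{j\in I}\alpha_j$ and $|\alpha|:=\sum_j\alpha_j$.

We use the following facts from \cite[Sections 2.2 and A.4]{H19}. The function $\deg\Det$ is additive on products and is nonpositive on proper matrices. The quantities $\delta_{\max}$ and $\varDelta_{\max}$ are invariant under multiplication by biproper matrices over $\KK(t)$. Every nonsingular matrix has a Smith--McMillan form $S(t^\alpha)T$ with $S,T$ biproper, where $\alpha\le0$ if the matrix is proper.

For a square linear matrix $A$ over $\KK(t)$, a pair $(P,Q)$ of nonsingular matrices over $\KK(t)$ is {\em feasible} if $PA_iQ$ is proper for $i=0,1,\ldots,m$. It is {\em optimal} if it maximizes $\deg\det P+\deg\det Q$ among feasible pairs.

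\begin{Thm}[{\cite[Lemma 4.1, Corollary 4.3, Proposition 4.7]{H19}}]\label{thm:H}
Every feasible pair satisfies $\deg\det A\le\deg\Det A\le-\deg\det P-\deg\det Q$. If $(P,Q)$ is optimal, then the linear matrix $(PAQ)^0$ has full nc-rank.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
The first inequality is Theorem~\ref{thm:H} applied to submatrices. For the second, add zero rows or columns so that $A$ is $n\times n$. Let $X$ be an $n\times n$ matrix of $n^2$ new variables. Since $\det(A+X)\ne0$, the integer $\deg\det P+\deg\det Q$ is bounded above on the feasible pairs for $A+X$. Hence an optimal pair $(P,Q)$ exists.

Feasibility for the summands of $X$ says that the product of any entry of $P$ and any entry of $Q$ is proper. After replacing $(P,Q)$ by $(t^aP,t^{-a}Q)$ for a suitable integer $a$, both matrices are proper. Optimality is preserved when $P$ is multiplied on the left, or $Q$ on the right, by a biproper matrix. By the Smith--McMillan form, we may thus assume
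\[
P=(t^{-\alpha})S,\qquad Q=T(t^{-\beta}),
\]
where $S,T$ are biproper over $\KK(t)$ and $\alpha,\beta\ge0$. The matrix $G:=PAQ$ is proper, and $SAT=(t^\alpha)G(t^\beta)$. Hence
\begin{equation}\label{eqn:upper}
\varDelta_{\max}(A)=\varDelta_{\max}(SAT)\le|\alpha|+|\beta|.
\end{equation}

The linear matrix $G^0$ over $\KK$ is $r$-bounded, because each minor of $(PA_iQ)^0$ is the value at $t=\infty$ of the corresponding minor of $PA_iQ$. For an integer $s\ge1$, let $R_s:=\{j\mid\alpha_j\ge s\}$. The matrix $(PXQ)^0$ vanishes on the rows in $R_s$. So on these rows $G^0$ agrees with $(P(A+X)Q)^0$, which has full nc-rank by Theorem~\ref{thm:H}. Therefore the submatrix of $G^0$ formed by the rows in $R_s$ has nc-rank $|R_s|$, and its rank is at least $|R_s|/\gamma_r$.

Choose a row basis $I$ of $G^0$ over $\KK(x_1,\ldots,x_m)$ greedily, in nonincreasing order of $\alpha_j$. Then $I\cap R_s$ is a basis of the rows in $R_s$ for every $s$, and
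\[
\alpha(I)=\sum_{s\ge1}|I\cap R_s|\ge\sum_{s\ge1}|R_s|/\gamma_r=|\alpha|/\gamma_r.
\]
In the same way, there is a column basis $J$ with $\beta(J)\ge|\beta|/\gamma_r$. A row basis and a column basis always meet in a nonsingular submatrix. So $\det G^0[I,J]\ne0$, that is, $\deg\det G[I,J]=0$. By (\ref{eqn:upper}),
\[
\delta_{\max}(A)\ge\deg\det(SAT)[I,J]=\alpha(I)+\beta(J)\ge\varDelta_{\max}(A)/\gamma_r.
\]

Finally, for a linear matrix $A$ over $\KK$ we have $\delta_{\max}(tA)=\rank A$ and $\varDelta_{\max}(tA)=\ncrank A$. Hence the constant $\gamma_r$ cannot be lowered.
\end{proof}

For $A=\sum_{i=1}^mA_ix_i$ over $\KK$ and $w\in\ZZ^m$, let $A[w]:=\sum_iA_it^{w_i}x_i$. The polytopes ${\cal P}(A)$ and ${\cal Q}(A)$ studied in \cite{HIOS,H26} have support functions taking the values $\delta_{\max}(A[w])$ and $\varDelta_{\max}(A[w])$ at $w$, respectively \cite[(1.3), (2.8)]{H26}. Since $A[w]$ is $r$-bounded whenever $A$ is, Theorems~\ref{thm:main} and \ref{thm:deg} give the following.

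\begin{Cor}\label{cor:poly}
If every $A_i$ has rank at most $r$, then $\gamma_r^{-1}{\cal Q}(A)\subseteq{\cal P}(A)\subseteq{\cal Q}(A)$. In particular, $\frac23{\cal Q}(A)\subseteq{\cal P}(A)$ for arbitrary summands of rank at most two.
\end{Cor}

By Example~\ref{ex:Koszul} with $w=(1,\ldots,1)$, the factor $2/3$ is best possible, and so is the asymptotic form $\gamma_r^{-1}=1/2+(1+o(1))/(2\log r)$.

We close by showing that the maximum over submatrices in Theorem~\ref{thm:deg} is needed, even for nonsingular polynomial matrices.

\begin{Ex}\label{ex:full}
For an integer $\ell\ge1$, the linear matrix
\[
A=\begin{pmatrix}1&0&x_1\\0&1&x_2\\t^\ell x_2&-t^\ell x_1&1\end{pmatrix}
\]
is $2$-bounded. The Schur complement of its upper left $2\times2$ block is $1-t^\ell(x_2x_1-x_1x_2)$. Hence $\deg\det A=0$, whereas $\deg\Det A=\ell$.
\end{Ex}

\end{document}
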